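# LOWER BOUNDS AND MATCHING ALGORITHMS FOR SYSTEMS THAT ARE LIPSCHITZIAN IN EACH VARIABLE

Claude

*Autonomous unpublished manuscript*

**Abstract.** In [Appl. Math. (Warsaw), 2026], Benhadid proved convergence of a simultaneous projection method for two general variational inequalities by bounding the Lipschitz constant of each equation in each variable. We study deterministic algorithms for $m$ fixed-point equations in an infinite-dimensional Hilbert space when only such bounds are known and they form an irreducible matrix $M$ of spectral radius $r<1$. For every prescribed order of evaluations we find the exact minimax error and an algorithm attaining it. As $r\to1$ with $M/r$ fixed, the best convergence factor *per evaluation of a single equation* is $r+O((1-r)^2)$, whereas the simultaneous method spends $m$ evaluations to gain the factor $r$. If all entries of $M$ are equal and $\kappa=(1-r^2)^{-1}\ge2$, the best prescribed order needs $\Theta(\kappa+m\kappa^{3/4})$ evaluations per digit.

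2020 *Mathematics Subject Classification*: Primary 47J20; Secondary 47J26, 65Y20.

*Key words and phrases*: system of variational inequalities, Lipschitz continuity in each variable, projection algorithm, oracle complexity, Hilbert space.

## 1. Introduction

Systems of variational inequalities are commonly solved by writing them as coupled fixed-point equations. The work then consists in evaluating these equations, one projection at a time, and it is natural to ask how many evaluations are necessary.

Let $K$ be a nonempty closed convex subset of a real Hilbert space $H$. Noor and Noor [11] considered the problem of finding $x^*,y^*\in K$ with

$$\begin{cases}\langle \rho T_1(y^*,x^*)+x^*-g(y^*),\,g(v)-x^*\rangle\ge0 & \text{whenever } g(v)\in K,\\ \langle \eta T_2(x^*,y^*)+y^*-h(x^*),\,h(v)-y^*\rangle\ge0 & \text{whenever } h(v)\in K.\end{cases}\tag{1.1}$$

It is solved by any fixed point of the pair

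$$F_1(x,y)=P_K[g(y)-\rho T_1(y,x)],\qquad F_2(x,y)=P_K[h(x)-\eta T_2(x,y)].$$

Benhadid [2, 3] pointed out that [11] misuses Lipschitz continuity in the first variable. In [3] he added Lipschitz constants $\lambda_1,\lambda_2$ for the second variables and proved convergence of

$$(x_{n+1},y_{n+1})=(1-\alpha_n)(x_n,y_n)+\alpha_n\bigl(F_1(x_n,y_n),F_2(x_n,y_n)\bigr).\tag{1.2}$$

His estimates hold for any two points. They bound the Lipschitz constant of $F_i$ in its $j$th variable by the $(i,j)$ entry of

$$M=\begin{pmatrix}\rho\lambda_1&\theta_1\\ \theta_2&\eta\lambda_2\end{pmatrix},\tag{1.3}$$

where $\theta_1,\theta_2$ are computed from the cocoercivity and Lipschitz constants. The rest of his proof uses only this matrix. If $r$ is its spectral radius, the best factor that (1.2) can guarantee from $M$ is $r$ per two evaluations.

We ask how far this can be improved on the same information. We allow $m$ equations, any irreducible $M$ with $r<1$, and any deterministic algorithm. Upper bounds hold in every Hilbert space. Lower bounds for general algorithms assume infinite dimension.

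- For each prescribed order of evaluations, an explicit convex program gives the exact minimax error, and affine systems are the hardest (Theorem 3.3).
- No algorithm gains more than the factor $r$ per evaluation. As $r\to1$ with $M/r$ fixed, the factor $r+O((1-r)^2)$ is attained (Theorem 3.5). In this limit $m$ equations need no more evaluations per digit than one.
- If all entries of $M$ are equal and $\kappa=(1-r^2)^{-1}\ge2$, the best prescribed order needs $\Theta(\kappa+m\kappa^{3/4})$ evaluations per digit (Theorem 3.6). Schemes built from convex combinations need $\Omega(m\kappa)$ in any order, and so does every algorithm in a suitable $\ell^1$ space (Proposition 3.7).

Corollary 3.8 returns to the full hypotheses of [3].

The closest earlier results concern one equation. There the optimality of the factor $r$ is classical (see Nemirovsky [9], and [4] for recent work), and Park and Ryu [12] found an exactly optimal method, which our algorithm extends. For systems bounded by a matrix, known as Perov contractions, convergence under general update orders is also classical [1]. Block methods have been accelerated under other assumptions, for least squares in [13] and monotone problems in [14]. Lower bounds counting component evaluations are known for convex sums [15] and multiblock saddle problems [10]. To our knowledge, the complexity of systems described only by $M$ had not been determined.

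Several tools are borrowed. Pairing an algorithm with a worst case by duality is in the spirit of performance estimation [5]. Following a walk on the indices of a matrix goes back to the von Neumann–Ulam scheme [6]. The three lemmas of Section 2 are known in substance, and we include their proofs.

## 2. Preliminaries

Throughout, $M$ is an irreducible nonnegative $m\times m$ matrix with spectral radius $r\in(0,1)$. A pair $(i,j)$ with $M_{ij}>0$ is an *edge*. Let $u,v>0$ be left and right Perron vectors with $\sum v_j^2=\sum u_jv_j=1$, and put

$$f_{ij}=u_iM_{ij}v_j/r,\qquad \pi_i=u_iv_i.$$

The $i$th row and the $i$th column of $f$ both sum to $\pi_i$, and $f$ depends only on $M/r$. On $H^m$ we use $\|x\|^2=\sum\|x_j\|^2$. Positive constants $c,C$ may depend on $M$, but never on the number of steps.

**DEFINITION 2.1.** A map $F=(F_1,\dots,F_m):H^m\to H^m$ is *$M$-Lipschitzian* if

$$\|F_i(x)-F_i(y)\|\le\sum_jM_{ij}\|x_j-y_j\|\qquad\text{for all } i,x,y.$$

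It is a contraction in the norm $\max_j\|x_j\|/v_j$, so it has a unique fixed point $x^*$. We write $\mathcal F(M)$ for the class of these maps with $\|x^*\|\le1$.

**DEFINITION 2.2.** At step $n$, an *algorithm* chooses an index $i_n$ and a query $y\in H^m$, and receives $F_{i_n}(y)$. After $N$ steps it returns a point. All choices are arbitrary deterministic functions of the previous answers. The order is *prescribed* if the indices do not depend on the answers.

For $\dim H=\infty$, let $E(i_1,\dots,i_N)$ be the infimum, over algorithms with this prescribed order, of the worst-case distance from the output to $x^*$ on $\mathcal F(M)$. Let $E_N$ be its minimum over all orders. Let $E_N^{\rm ad}\le E_N$ be the corresponding infimum over all algorithms.

**LEMMA 2.3** (cf. [9]). *Let $\dim H=\infty$, and let $F$ be given by a fixed formula in terms of an orthonormal sequence $e_0,e_1,\dots$. Suppose that whenever the components of the $n$th query are orthogonal to all $e_k$ with $k\ge n-1$, the answer is determined by the query and $e_0,\dots,e_{n-1}$. Then the sequence can be chosen so that the components of the output are orthogonal to all $e_k$ with $k\ge N$.*

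*Proof.* Once the $n$th query is made, choose $e_{n-1}$ orthogonal to the previous $e_k$ and to the components of all queries so far. At the end, choose $e_N,e_{N+1},\dots$ orthogonal to all these vectors and to the components of the output. Later choices do not alter earlier answers. ∎

**LEMMA 2.4** (cf. Lance [8]). *If $\alpha,\beta\in\mathbb R^p$ and $\sum_{k\ge l}\beta_k^2\le\sum_{k\ge l}\alpha_k^2$ for all $l$, then $W\alpha=\beta$ for some upper triangular matrix $W$ of norm at most $1$.*

*Proof.* Put $\sigma_l=(\sum_{k\ge l}(\alpha_k^2-\beta_k^2))^{1/2}$ and $\sigma_{p+1}=0$. Add a coordinate numbered $0$. For $l=p,\dots,1$ in turn, apply a rotation of the coordinates $(0,l)$ which sends $(\sigma_{l+1},\alpha_l)$ to $(\sigma_l,\beta_l)$. Let $W$ be the compression of the product to the coordinates $1,\dots,p$. Its $l$th output depends only on the inputs $k\ge l$. ∎

**LEMMA 2.5** (cf. Holroyd and Propp [7]). *There are $D>0$ and a sequence $j_0,j_1,\dots$, depending only on $M/r$, such that in any $l$ consecutive steps the number $N_{ij}$ of moves from $j$ to $i$ satisfies $|N_{ij}-lf_{ij}|\le Df_{ij}$.*

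*Proof.* At the $t$th departure from $j$, move to an $i$ that has been chosen from $j$ fewer than $tf_{ij}/\pi_j$ times. Such an $i$ exists because the counts sum to $t-1$. No count ever exceeds its target by $1$, so none falls short by $m$.

In an interval of $l$ steps, let $N_j$ be the number of departures from $j$. Then $N_{ij}=N_jf_{ij}/\pi_j+O(1)$ and $\sum_jN_{ij}=N_i+O(1)$. The matrix $(f_{ij}/\pi_j)$ is irreducible and column stochastic, so its fixed vectors are the multiples of $\pi$. Since $\sum N_j=l$, we get $N_j=l\pi_j+O(1)$. Only edges are used, and the claim follows. ∎

## 3. Main results

A *plan* for the order $i_1,i_2,\dots$ is a sequence of matrices $0=a^0\le a^1\le\cdots$, supported on the edges, such that $a^n$ differs from $a^{n-1}$ only in row $i_n$ and

$$\sum_i a^n_{ij}\le1+b_j^{n-1}\quad\text{for all } j,\qquad\text{where}\quad b_i^n=\Bigl(\sum_{j:\,M_{ij}>0}\frac{M_{ij}^2}{a^n_{ij}}\Bigr)^{-1}.\tag{3.1}$$

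Here $b_i^n=0$ if a denominator vanishes. Put

$$s_j^n=1+b_j^n-\sum_ia_{ij}^n,\qquad d_j^n=a^n_{i_nj}-a^{n-1}_{i_nj}.$$

Then $s^n_j\ge0$, and (3.1) says that $d_j^n\le s_j^{n-1}$. Since $b_i$ is continuous and concave in $a$, the plans for a given finite order form a compact convex set.

**ALGORITHM 3.1.** Given a plan, start with $x_j^0=z_{ij}=w_i=0$ for all $i,j$. At step $n$, with $i=i_n$, compute

$$\begin{cases}z_{ij}\leftarrow z_{ij}+\dfrac{d_j^n}{a_{ij}^n}\,(x_j^{n-1}-z_{ij})&\text{for all } j \text{ with } d_j^n>0,\\[2mm] w_i\leftarrow F_i(z_{i1},\dots,z_{im}),\\[1mm] x_j^n=\dfrac1{s_j^n}\Bigl(b_j^nw_j-\sum_ka_{kj}^nz_{kj}\Bigr)&\text{for all } j \text{ with } s_j^n>0.\end{cases}$$

If $s_j^n=0$, put $x_j^n=0$.

Thus each equation keeps its own copy of every variable, and $x_j^n$ extrapolates from these copies through the latest value of $F_j$.

**Special cases**

(1) For $m=1$ with equality in (3.1), the queries obey $z\leftarrow(1-1/a^n)F(z)$ with $a^n=\sum_{k=0}^{n-1}r^{-2k}$. This is the method of [12].

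(2) For the system (1.1), each step uses one projection and one value of either $g-\rho T_1$ or $h-\eta T_2$. The iterates may leave $K$, but projecting the output onto $K\times K$ does not increase its error.

**THEOREM 3.2.** *For every plan and every $F\in\mathcal F(M)$, Algorithm 3.1 satisfies*

$$\sum_js_j^n\|x_j^n-x_j^*\|^2\le1\qquad\text{for all } n.$$

*Proof.* With the values of $z,w$ after step $n$, define

$$Q_n(y)=1-\|y\|^2+\sum_{i,j}a_{ij}^n\|y_j-z_{ij}\|^2-\sum_ib_i^n\|y_i-w_i\|^2.$$

If $b_i^n>0$, then $w_i=F_i(z_{i1},\dots,z_{im})$, and the Cauchy–Schwarz inequality gives

$$b_i^n\|x_i^*-w_i\|^2\le b_i^n\Bigl(\sum_jM_{ij}\|x_j^*-z_{ij}\|\Bigr)^2\le\sum_ja_{ij}^n\|x_j^*-z_{ij}\|^2.$$

Hence $Q_n(x^*)\ge0$, and it suffices to prove

$$Q_n(y)\le1-\sum_js_j^n\|y_j-x_j^n\|^2\qquad\text{for all } y.\tag{3.2}$$

The part of $Q_n$ depending on $y_j$ is $-s_j^n\|y_j\|^2+2\langle y_j,\,b_j^nw_j-\sum_ka_{kj}^nz_{kj}\rangle$. By completing squares, (3.2) follows from the bound $Q_n\le1$, which also forces the linear term to vanish when $s_j^n=0$. We prove this bound by induction. The case $n=0$ is clear.

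Let $i=i_n$. Write $a_j,b,z_j,w,x_j$ for $a_{ij},b_i,z_{ij},w_i,x_j$ before step $n$, and mark the new values by $+$. For $d_j=d_j^n>0$,

$$a_j^+\|y_j-z_j^+\|^2=a_j\|y_j-z_j\|^2+d_j\|y_j-x_j\|^2-\frac{a_jd_j}{a_j^+}\|x_j-z_j\|^2.\tag{3.3}$$

Put $G=\sum_{d_j>0}(a_jd_j/a_j^+)\|x_j-z_j\|^2$. We claim that

$$b\|y_i-w\|^2\le b^+\|y_i-w^+\|^2+G.\tag{3.4}$$

This is trivial for $b=0$. Otherwise $1/b-1/b^+=\sum_{d_j>0} M_{ij}^2d_j/(a_ja_j^+)$, so

$$\|w^+-w\|\le\sum_{d_j>0}M_{ij}\frac{d_j}{a_j^+}\|x_j-z_j\|\le\Bigl(\frac1b-\frac1{b^+}\Bigr)^{1/2}G^{1/2}.$$

A second use of Cauchy–Schwarz gives

$$\|y_i-w\|\le\|y_i-w^+\|+\|w^+-w\|\le b^{-1/2}\bigl(b^+\|y_i-w^+\|^2+G\bigr)^{1/2},$$

which is (3.4). From (3.3), (3.4) and the induction hypothesis,

$$Q_n(y)\le Q_{n-1}(y)+\sum_jd_j\|y_j-x_j\|^2\le1-\sum_j(s_j^{n-1}-d_j)\|y_j-x_j\|^2\le1.\qquad∎$$

With the best plan, this estimate cannot be improved by any algorithm that uses the same order.

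**THEOREM 3.3.** *Let $\dim H=\infty$, and let $\Gamma$ be the maximum of $\min_js_j^N$ over all plans for the order $i_1,\dots,i_N$. Then*

$$E(i_1,\dots,i_N)=\Gamma^{-1/2}.$$

*The value is the same if $\mathcal F(M)$ is restricted to affine maps.*

*Proof.* Theorem 3.2 gives the upper bound. For the lower bound, consider nonnegative arrays $X_{jk},Y_{ijk}$, with $0\le k\le N$ and $(i,j)$ an edge, such that

$$\sqrt{X_{ik}}\le\sum_jM_{ij}\sqrt{Y_{ijk}}.\tag{3.5}$$

The square of the right side is concave, so these arrays form a convex cone $\mathcal C$. Let $t$ be the supremum of $\sum_jX_{jN}$ over $\mathcal C$ subject to

$$\sum_{j,k}X_{jk}\le1,\qquad \sum_{k\ge n}Y_{i_njk}\le\sum_{k\ge n-1}X_{jk}\quad(1\le n\le N,\ M_{i_nj}>0).\tag{3.6}$$

We first show that $t\ge1/\Gamma$. For small $c$, the point $X_{jk}=cv_j^2r^{2k}$, $Y_{ijk}=cv_j^2r^{2k-2}$ lies in $\mathcal C$ and satisfies (3.6) strictly. Thus $0<t\le1$, and Slater's condition provides Lagrange multipliers for (3.6). As $\mathcal C$ is a cone, the first multiplier equals $t$. Call the others $d_j^n\ge0$, and put $d_j^n=0$ when $M_{i_nj}=0$. Set $a_{ij}^k=\sum_{n\le k,\ i_n=i}d_j^n$ and $a^{N+1}=a^N$, and define $b^k$ as in (3.1). On $\mathcal C$ we have

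$$\sum_jX_{jN}+\sum_{j,k}\Bigl(\sum_ia_{ij}^{k+1}-t\Bigr)X_{jk}\le\sum_{i,j,k}a_{ij}^kY_{ijk}.$$

Take one $X_{jk}$ equal to $1$ and the others equal to $0$. The minimum of the right side under (3.5) is then $b_j^k$. Therefore

$$\sum_ia_{ij}^{k+1}\le t+b_j^k\quad(k<N),\qquad 1+\sum_ia_{ij}^N\le t+b_j^N.$$

So $(a^n/t)$ is a plan with $\min_js_j^N\ge1/t$, and $t\ge1/\Gamma$.

Next we turn any feasible $(X,Y)$ into an affine system. After decreasing $Y$, equality holds in (3.5). Put $x_j^*=\sum_k\sqrt{X_{jk}}\,e_k$, so that $\|x^*\|\le1$. If equation $i$ is never evaluated, let $F_i\equiv x_i^*$. Otherwise let $n_1<\dots<n_p$ be its evaluation times, and put $n_{p+1}=\infty$. For an edge $(i,j)$ and $1\le l\le p$ define

$$\xi_l=\sum_{n_l-1\le k<n_{l+1}-1}\sqrt{X_{jk}}\,e_k,\qquad \zeta_l=\sum_{n_l\le k<n_{l+1}}\sqrt{Y_{ijk}}\,e_k.$$

By (3.6), Lemma 2.4 applies to $\alpha_l=\|\xi_l\|$ and $\beta_l=\|\zeta_l\|$. With the resulting $W$, set

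$$U_{ij}y=\sum_{l\le l'}W_{ll'}\langle y,\hat\xi_{l'}\rangle\hat\zeta_l,$$

where a hat denotes normalization and $\hat0=0$. Then $\|U_{ij}\|\le1$ and $U_{ij}x_j^*=\sum_l\zeta_l$. Hence

$$F_i(y)=\sum_{k<n_1}\sqrt{X_{ik}}\,e_k+\sum_jM_{ij}U_{ij}y_j$$

defines a map in $\mathcal F(M)$ with fixed point $x^*$.

If $y_j$ is orthogonal to all $e_k$ with $k\ge n_l-1$, then only $\xi_1,\dots,\xi_{l-1}$ and $\zeta_1,\dots,\zeta_{l-1}$ enter $U_{ij}y_j$. These involve only $e_0,\dots,e_{n_l-1}$. Lemma 2.3 therefore applies, and the squared error is at least $\sum_jX_{jN}$. Taking the supremum gives $E(i_1,\dots,i_N)^2\ge t\ge1/\Gamma$. ∎

It remains to find good plans. One may regard $s_j$ as a stock of precision for the $j$th variable. An evaluation of $F_i$ spends some stocks and replenishes the $i$th, while unspent stock earns nothing. The next lemma spends almost all of each gain in the following round, and keeps the entries of $a^n$ close to fixed proportions.

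**LEMMA 3.4.** *Let $p^1,p^2,\dots$ be nonnegative matrices such that, for all indices,*

$$\sum_ip_{ij}^{k+1}=\sum_lp_{jl}^k,\qquad\Bigl|\sum_{k=n+1}^{n+l}p_{ij}^k-lf_{ij}\Bigr|\le Df_{ij}.\tag{3.7}$$

*Let $q\in(0,1)$ satisfy $q(1-D^2(1-q)^2)>r^2$. In round $0$ evaluate every equation once. In round $n\ge1$ evaluate once each equation whose row in $p^n$ is nonzero. For this order there is a plan with which Algorithm 3.1 has error at most $Cq^{n/2}$ on $\mathcal F(M)$ throughout round $n$.*

*Proof.* Put $\beta=D(1-q)<1$ and $\vartheta=r^2/(q(1-\beta^2))<1$. On the edges define

$$\gamma_{ij}^n=(1-q)\sum_{k>n}q^{k-1}p_{ij}^k=q^n(1-q)^2\sum_{l\ge1}q^{l-1}\sum_{k=n+1}^{n+l}p_{ij}^k.$$

By (3.7),

$$1-\beta\le\frac{\gamma_{ij}^n}{q^nf_{ij}}\le1+\beta,\qquad\sum_i\gamma_{ij}^{n+1}=q\sum_l\gamma_{jl}^n.\tag{3.8}$$

Let $A_{ij}^n=cf_{ij}^2/(v_j^2\gamma_{ij}^n)$, with $c$ so small that the column sums of $A^0$ are at most $1$. These matrices increase with $n$, and $A^n$ differs from $A^{n-1}$ only where $p^n$ is positive. The values of $b$ associated with $A^n$ are

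$$B_j^n=\frac{cu_j^2}{r^2\sum_l\gamma_{jl}^n}.$$

For $t_i\in[1-\beta,1+\beta]$ we have $t_i+(1-\beta^2)/t_i\le2$. Summing with weights $f_{ij}$ and using the arithmetic-geometric mean inequality gives Kantorovich's inequality

$$\Bigl(\sum_if_{ij}t_i\Bigr)\Bigl(\sum_if_{ij}/t_i\Bigr)\le\frac{\pi_j^2}{1-\beta^2}.$$

Together with (3.8), it yields

$$\sum_iA_{ij}^{n+1}\le\frac{c\pi_j^2}{v_j^2(1-\beta^2)\sum_i\gamma_{ij}^{n+1}}=\vartheta B_j^n.$$

When equation $i$ is evaluated in round $n$, raise row $i$ of $a$ to that of $A^n$. Condition (3.1) holds in round $0$ by the choice of $c$. During round $n+1$, the $j$th column sum is at most $\vartheta B_j^n$, while $b_j\ge B_j^n$. So (3.1) holds there too, and $s_j\ge(1-\vartheta)B_j^n$. By (3.8) this is at least a constant multiple of $q^{-n}$, and Theorem 3.2 completes the proof. ∎

**THEOREM 3.5.** *Let $\dim H=\infty$. Then $E_N^{\rm ad}\ge r^N$ for all $N$. Let $D$ be the constant of Lemma 2.5, which depends only on $M/r$. If $D^2(1-r^2)<1$, then*

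$$r^N\le E_N^{\rm ad}\le E_N\le CR^N,\qquad R=\frac r{\sqrt{1-D^2(1-r^2)^2}}<1.$$

*Algorithm 3.1 attains the upper bound in every Hilbert space.*

*Proof.* Let $Vy=\sum_{k\ge0}\langle y,e_k\rangle e_{k+1}$ and

$$F_i(y)=v_i\sqrt{1-r^2}\,e_0+\sum_jM_{ij}Vy_j.$$

The fixed point is $x_j^*=v_j\sqrt{1-r^2}\sum_kr^ke_k$, which has norm $1$. Lemma 2.3 applies whichever indices the algorithm chooses. The part of $x^*$ along $e_N,e_{N+1},\dots$ has norm $r^N$, which proves the lower bound.

For the upper bound, take the walk of Lemma 2.5, and let $p^k$ have a single nonzero entry, equal to $1$, at $(j_k,j_{k-1})$. Then (3.7) holds, and each round after round $0$ is one evaluation. For $q=R^2$ we have $r^2<q<1$, so

$$q(1-D^2(1-q)^2)>q(1-D^2(1-r^2)^2)=r^2.$$

Apply Lemma 3.4. ∎

The constant $D$ grows with the size of the system. For uniform coupling we can find the joint dependence on $m$ and $r$.

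**THEOREM 3.6.** *Let $\dim H=\infty$, let $M_{ij}=r/m$ for all $i,j$, and suppose that $\kappa=(1-r^2)^{-1}\ge2$. Put $\Phi=\kappa+m\kappa^{3/4}$. There is an absolute constant $C_0$ such that*

$$c\,e^{-C_0N/\Phi}\le E_N\le C\,e^{-N/(8\Phi)}\qquad\text{for all } N.$$

*Proof.* Write $\varepsilon=1/\kappa$, and note that $f_{ij}=m^{-2}$.

*Upper bound.* Divide $[0,m]$ into $\ell=\lfloor\kappa^{1/4}\rfloor$ equal intervals $I_\alpha$, and let $\omega_{i\alpha}$ be the length of $[i-1,i]\cap I_\alpha$. An Euler tour of the complete directed graph with loops gives a sequence $\alpha_0,\alpha_1,\dots$ of period $\ell^2$ in which each ordered pair occurs once per period as $(\alpha_k,\alpha_{k-1})$. Put

$$p_{ij}^k=(\ell/m)^2\,\omega_{i\alpha_k}\omega_{j\alpha_{k-1}}.$$

Since $\sum_\alpha\omega_{i\alpha}=1$ and $\sum_i\omega_{i\alpha}=m/\ell$, condition (3.7) holds with $D=\ell^2$. For $q=1-\varepsilon/2$,

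$$q(1-D^2(1-q)^2)\ge(1-\varepsilon/2)(1-\varepsilon/4)>r^2.$$

Each round after round $0$ has at most $m/\ell+2\le2\varepsilon\Phi$ evaluations. By Lemma 3.4, the error in round $n$ is at most $Ce^{-n\varepsilon/4}$, as required.

*Lower bound.* If $m\varepsilon^{1/4}<2$, then $\Phi<3\kappa$, and the bound $E_N\ge r^N\ge e^{-\varepsilon N}$ suffices. So let $m\varepsilon^{1/4}\ge2$, in which case $\Phi\le\frac32m\kappa^{3/4}$. By Theorem 3.3, it is enough to show that for every order and plan the sum $S=\sum_js_j$ after $N$ steps satisfies

$$S\le C\exp(C_1N\varepsilon^{3/4}/m),\tag{3.9}$$

with $C_1$ absolute. We may extend any finite plan by keeping $a$ constant.

Suppose first that $\varepsilon>10^{-4}$. Let $B=m+\sum b_j$, so $S\le B$. In $\lfloor m/2\rfloor$ consecutive steps, a set $J$ of at least $m/2$ equations is not evaluated. By (3.1), the total of the columns in $J$ stays at most the initial value of $B$. Also

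$$b_i\le\frac{m^2}{r^2|J|^2}\sum_{j\in J}a_{ij}\le8\sum_{j\in J}a_{ij}.$$

So $B$ grows by a factor of at most $9$ in these steps, which gives (3.9).

Now let $\varepsilon\le10^{-4}$. At a given time, let $A_i$ and $c_j$ be the row and column sums of $a$, and let $A$ be its total. Put $t_i=r^2b_i$ and $t=\sum t_i$. Then $t_i/m$ is the harmonic mean of row $i$, so $t_i\le A_i$. The definition of $s_j$ gives

$$r^2S+(A-t)=r^2m+\varepsilon A.\tag{3.10}$$

In particular $S\le m+A$, so it suffices to bound $A$. One step increases $A$ by at most $S$. Hence $A\le C$ at the first time when $A\ge m/\varepsilon$, if there is one. From then on, (3.10) gives

$$r^2S\le2\varepsilon A,\qquad S\le4\varepsilon A,\qquad A-t\le2\varepsilon A.\tag{3.11}$$

We show that $a$ must then be almost uniform. If $t_i>0$, then $\sum_j(a_{ij}-t_i/m)^2/a_{ij}=A_i-t_i$. Thus $\sum_j|a_{ij}-t_i/m|\le\sqrt{A_i(A_i-t_i)}$, which also holds when $t_i=0$. Summing over $i$,

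$$\sum_j|c_j-t/m|\le\sum_{i,j}|a_{ij}-t_i/m|\le\sqrt{2\varepsilon}\,A.$$

Moreover $t_j-c_j=r^2(s_j-1)-\varepsilon c_j$, so $\sum_j|t_j-c_j|\le4\varepsilon A$. Comparing $a_{ij}$ successively with $t_i/m$, $c_i/m$, $t/m^2$ and $A/m^2$, we obtain

$$\sum_{i,j}|a_{ij}-A/m^2|\le(2\sqrt{2\varepsilon}+6\varepsilon)A\le9\sqrt\varepsilon\,A.\tag{3.12}$$

Consider a window of $\lceil\varepsilon^{-1/2}\rceil$ consecutive pieces, each of $L=\lfloor m\varepsilon^{1/4}/2\rfloor\ge1$ steps. Let $A$ and $A'$ be the totals at its beginning and end. Call $(i,j)$ *close* if $i$ and $j$ are both evaluated within one piece. There are at most $L^2\lceil\varepsilon^{-1/2}\rceil\le m^2/2$ close pairs. By (3.12) at both ends of the window, their entries increase in total by at most

$$\tfrac12(A'-A)+18\sqrt\varepsilon\,A'.$$

If any other entry $a_{ij}$ increases during a piece, then $j$ is not evaluated in that piece. The whole increase of column $j$ in the piece is then at most the value of $s_j$ at its start. By (3.11), these entries gain at most $4\varepsilon A'$ per piece, and at most $8\sqrt\varepsilon A'$ in the window.

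Adding the two contributions gives $A'-A\le52\sqrt\varepsilon A'$, whence $A'\le e^{110\sqrt\varepsilon}A$. The window has at least $m\varepsilon^{-1/4}/4$ steps, and (3.9) follows. ∎

Both extrapolation and the geometry of $H$ are needed for these rates. Call an algorithm an *averaging scheme* if the $j$th component of each query, and of the output, is a convex combination of a starting value $x_j^0$ and earlier values of $F_j$. This covers (1.2) and its Gauss–Seidel, Ishikawa and Halpern variants, in any order. Put

$$\tau=\sum_i\min_\sigma\sum_jf_{ij}\,\sigma(j),$$

where $\sigma$ runs over the permutations of $\{1,\dots,m\}$. Then $\tau>1$ unless every row of $M$ has just one nonzero entry, and $\tau=(m+1)/2$ when all entries are equal.

**PROPOSITION 3.7.** *The error after $N$ evaluations is at least $c\,r^{N/\tau}$*

(a) *for every averaging scheme applied to $F(x)=Mx$ on $\mathbb R^m$ from $x^0=v$;*

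(b) *for every algorithm, in the worst case over $\mathcal F(M)$, if $H$ is replaced by $\ell^1(\Omega)$ with $\Omega$ uncountable.*

*Proof.* In both cases we find vectors $X^n\in\mathbb R^m$ with $X^0=v$, such that the $j$th error is at least $X_j^N$, step $n$ changes only the coordinate $i=i_n$, and

$$X_i^n\ge\min\{X_i^{n-1},(MX^{n-1})_i\}.\tag{3.13}$$

In (a), let $X_j^n$ be the least of $v_j$ and the values of $F_j$ obtained so far.

In (b), take paths $\psi_j:[0,v_j]\to\ell^1(\Omega)$ of unit speed with $\psi_j(v_j)=0$, and put

$$x_j^*=\psi_j(0),\qquad F_i(y)=\psi_i\Bigl(\min\Bigl\{v_i,\sum_jM_{ij}\|y_j-x_j^*\|\Bigr\}\Bigr).$$

Then $F\in\mathcal F(M)$. Build each path only as far as the answers require, and let $[X_j^n,v_j]$ be its domain after $n$ steps. Let every new piece be a segment along a coordinate not yet used by any path or query. This is possible because vectors have countable support. For the $n$th query,

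$$\|y_j-x_j^*\|=\|y_j-\psi_j(X_j^{n-1})\|+X_j^{n-1}.$$

So the answer does not depend on later choices, and (3.13) holds. Finish the paths along new coordinates outside the support of the output.

It remains to use (3.13). The matrix $P_{ij}=f_{ij}/\pi_i$ is irreducible and stochastic, with stationary vector $\pi$. Let $\tau_i=\min_\sigma\sum_jP_{ij}\sigma(j)$ and $\varrho=r^{1/\tau}$. The equation

$$\varphi_i-(P\varphi)_i=\log r-\tau_i\log\varrho$$

has a solution, since its right side has $\pi$-mean zero. Let $t_j$ be the latest evaluation time of $j$, initially $t_j=1-j$. We claim that $X_j\ge cv_je^{\varphi_j}\varrho^{t_j}$ at all times. This holds initially for small $c$. Before step $n$ the numbers $n-t_j$ are distinct positive integers, so the arithmetic-geometric mean inequality gives

$$(MX^{n-1})_i=rv_i\sum_jP_{ij}X_j^{n-1}/v_j\ge c\,rv_ie^{(P\varphi)_i}\varrho^{\,n-\tau_i}=cv_ie^{\varphi_i}\varrho^{\,n}.$$

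With (3.13), this proves the claim and the proposition. ∎

We return to (1.1). The hypotheses of [3, Theorem 3.5] require all four entries of (1.3) to be less than $1/2$. The following statement describes the corner of that region.

**COROLLARY 3.8.** *Consider the systems (1.1) which satisfy the hypotheses of [3, Theorem 3.5] and have all entries of (1.3) at most $r/2$, where $8/9<r^2<1$. Suppose the starting point is within distance $1$ of the solution, and let $N$ count evaluations of $F_1$ or $F_2$.*

(i) *Algorithm 3.1, with the order $1,1,2,2,1,1,2,2,\dots$ after round $0$, has error at most $CR^N$, where $R=r(1-9(1-r^2)^2)^{-1/2}$.*

(ii) *On one such system, the error of (1.2) is at least $r^{N/2}$ for all $\alpha_n\in[0,1]$, and that of every averaging scheme is at least $c\,r^{2N/3}$.*

(iii) *If $\dim H=\infty$, every algorithm has error at least $(r/(2-r))^N$ on some such system.*

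*Proof.* For (i), translate the starting point to $0$ and apply Theorem 3.5 with all entries of $M$ equal to $r/2$. The walk uses each edge once in four steps, so $D=3$ works.

For the examples take $K=H$, $g=h=I$, $\rho=\eta=1$ and

$$T_1(y,x)=(1-r/2)y-(r/2)Vx-e,\qquad T_2(x,y)=(1-r/2)x-(r/2)Vy-e,$$

where $V$ is linear, $\|V\|\le1$ and $e\in H$. A map $y\mapsto\mu y+\text{const}$ with $\mu>0$ is $\mu$-Lipschitzian and relaxed $(\gamma,\mu+\gamma\mu^2)$-cocoercive. With these constants the formulas of [3] give $k_1=k_2=0$ and $\theta_1=\theta_2=\lambda_1=\lambda_2=r/2$, and conditions (3.8) and (3.9) of [3] reduce to $r<1$.

For (ii), let $H=\mathbb R$, $V=I$ and $e=0$, and start at $v$. Each step of (1.2) multiplies the error by $1-\alpha_n(1-r)\ge r$, and Proposition 3.7(a) applies with $\tau=3/2$.

For (iii), let $V$ be the shift used in Theorem 3.5, and let $e$ be the positive multiple of $e_0$ for which the solution has norm $1$. Then $x^*=y^*$ is proportional to $\sum_k(r/(2-r))^ke_k$, and Lemma 2.3 gives the bound. ∎

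**REMARK 3.9.** Let $r\to1$ in Corollary 3.8, and count the evaluations needed to gain a factor $e$ in units of $(1-r)^{-1}$. Method (1.2) needs at least $2$ units, every averaging scheme needs at least $3/2$, and Algorithm 3.1 needs at most $1$. By Theorem 3.5, the value $1$ is optimal when only the matrix is known. For algorithms that also exploit the individual cocoercivity constants, we have proved only that the worst-case optimum lies between $1/2$ and $1$. We also leave open whether adaptive or random orders can reduce the term $m\kappa^{3/4}$ in Theorem 3.6.
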